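# An Exact Convexity Test for Distributed Controllers with Sparsity-Invariant Coprime Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study norm-optimal design of sparse linear time-invariant controllers. The Sparsity Invariance (SI) of Furieri, Zheng, Papachristodoulou and Kamgarpour gives convex restrictions of this problem, with a guarantee of global optimality under Quadratic Invariance (QI). We first extend their characterization of SI from binary patterns to module constraints on the rows of the controller factors. We then consider all stabilizing controllers whose coprime factors have a sparsity-invariant pattern. The plant may be any rational plant that is strictly proper from control to measurement and admits a sparse stabilizing controller. We prove that the closure of the resulting set of disturbance responses is convex if and only if an explicit greatest common divisor is independent of the design variable and has no zero in the open right half-plane. In that case, absent feedthrough from disturbance to performance output, one convex program gives the optimal $\mathcal H_2$ cost over all sparse stabilizing controllers. If the actuators' sensor sets are nested or disjoint, the equivalence holds for the set of all sparse stabilizing controllers. QI problems pass the test, and they are the only ones that do when the disturbance-to-measurement map has full row rank. Otherwise non-QI problems can pass, as we show through rank conditions on cuts and a platoon of arbitrary length.

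## 1 Introduction

In a power grid or a vehicle platoon, each actuator has access to only a few measurements. For linear time-invariant (LTI) control, this limitation becomes a sparsity constraint on the controller. The constraint usually destroys the convexity that the Youla parametrization provides for centralized design. Quadratic Invariance (QI) identifies the patterns for which the Youla parameters still form a convex set [2, 3, 4].

Furieri, Zheng, Papachristodoulou and Kamgarpour [1] introduced Sparsity Invariance (SI) to treat arbitrary patterns. Their Theorem 1 characterizes the patterns of two factors that force their quotient to be sparse. Each such pair of patterns, together with a multiplier $\Gamma$, gives a convex restriction. Their Theorem 4 and Corollary 3 show that a canonical restriction with identity multiplier is equivalent to the original problem exactly under QI. They leave open the choice of $\Gamma$, the treatment of delays, and the certification of global optimality without QI.

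### 1.1 Earlier work on non-QI problems

QI subsets and supersets of a pattern give upper and lower bounds on the optimal cost [7]. For static gains, multiplier conditions related to SI have been developed for subspace constraints [8], and Lee [9] characterizes convexity of the transformed variables by a module condition.

The closest results concern the set of closed-loop maps. Lessard and Lall [4] proved that its convexity forces QI when the control-to-performance map is left-invertible and the disturbance-to-measurement map is right-invertible. They left the remaining case open. Internal QI [5] is a sufficient condition in that case, and substitutable actions give another class in which decentralization costs nothing [10]. Shin and Lall [6] compute the smallest variety containing the closed-loop maps. These works do not give a necessary and sufficient condition that covers a rank-deficient disturbance channel and accounts for internal stability.

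We use several known ideas. Park and Sahai [11] view decentralized controllers as relays and prove an algebraic max-flow min-cut theorem. The rank formula behind part 1 of our Theorem 3 is a form of that theorem. Our nested information modules are in the spirit of partial nestedness [12]. Lemma A1 is the algebraic argument behind decentralized stabilization [13, 14]. Generic sections of a family of subspaces, used in Appendix A.4, were studied by Lovász [15].

### 1.2 Contributions

First, Theorem 1 characterizes invariance when each row of the two factors is constrained to a module containing the corresponding row of the trivial factorization. The constraint may couple numerator and denominator, or impose delays. For rational matrices, this contains [1, Theorem 1].

Second, we take the union of the SI restrictions over all multipliers that yield stable coprime factors. Our main result, Theorem 2, is a necessary and sufficient test for the closure of the resulting responses to be convex. The plant may be unstable, and no genericity or rank assumption is made. When the test is passed and there is no disturbance feedthrough to the performance output, a convex program gives the globally optimal $\mathcal H_2$ cost. This strictly extends the QI guarantee of [1].

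Third, Theorem 3 relates the test to ranks of submatrices of the plant. For strongly connected problems it determines exactly when the divisor depends on the design variable.

The necessity statement has one restriction. It covers all sparse controllers when sensor sets are pairwise nested or disjoint. For other patterns it covers the controllers with sparsity-invariant coprime factors, and only a cut condition is proved necessary for the full class.

Section 2 sets up the problem and Section 3 extends SI. Section 4 presents the test, Section 5 gives examples, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Background and Problem Statement

### 2.1 Notation and sparsity structures

Let $\mathbb C_+$ be the open right half-plane, and let $\overline{\mathbb C}_+$ be its closure together with $\infty$. Let $\mathcal A$ be the ring of real-rational, proper, stable functions, and put $\mathbb F=\mathbb R(s)$. The ring $\mathcal A$ is a principal ideal domain in which divisibility is determined by orders of vanishing on $\overline{\mathbb C}_+$ [16]. Hence submodules of $\mathcal A^k$ have bases, and polynomials over $\mathcal A$ have greatest common divisors. A square stable matrix is *unimodular* if its inverse is stable. Ranks of transfer matrices are taken over $\mathbb F$ unless a frequency is specified.

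Closure and density of sets of stable matrices refer to the norm $\|V/(s+1)\|_{\mathcal H_2}$. Convergence in this norm implies locally uniform convergence on $\mathbb C_+$.

Products of binary matrices are Boolean, and inequalities between them are entrywise. For a binary matrix $S$, the set $\mathrm{Sparse}(S)$ consists of the transfer matrices that vanish wherever $S$ does. We write $S_i=\{j:S_{ij}=1\}$ and $S(I)=\bigcup_{i\in I}S_i$. We call $S$ *laminar* if any two of the sets $S_i$ are nested or disjoint. Block-diagonal and block-triangular patterns are laminar. Vertical stacking is denoted by $\mathrm{col}$, and linear span by $\langle\cdot\rangle$.

### 2.2 Problem statement

Consider a proper real-rational plant in continuous time,
$$z=P_{11}w+P_{12}u,\qquad y=P_{21}w+Gu,$$
with $r$ disturbances, $m$ actuators and $p$ sensors. The block $G$ is strictly proper. A proper rational controller $u=Ky$ gives
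$$f(K)=P_{11}+P_{12}K(I_p-GK)^{-1}P_{21}.$$
Let $S\in\{0,1\}^{m\times p}$ have no zero row. The problem studied in [1] is
$$\mathcal P_K:\qquad \inf\ \|f(K)\|\quad\text{over internally stabilizing }K\in\mathrm{Sparse}(S).$$

*Assumption 1.* Some $K\in\mathrm{Sparse}(S)$ is internally stabilizing.

This assumption holds throughout. It implies that a controller stabilizes the plant exactly when it stabilizes $G$ [17]. Recall that $S$ is QI if and only if $S_k\subseteq S_i$ whenever $G_{jk}\ne0$ for some $j\in S_i$ [2, Theorem 26].

### 2.3 Responses and sparsity-invariant coprime factors

Write $G=NM^{-1}$ with $N,M$ stable and right coprime. Let $X^0,Y^0$ be the maps from $w$ to $y,u$ under some stabilizing controller, and put
$$\Sigma=\begin{bmatrix}X^0&N\\Y^0&M\end{bmatrix}
=\begin{bmatrix}P_{21}&G\\0&I_m\end{bmatrix}\begin{bmatrix}I_r&0\\Y^0&M\end{bmatrix},
\qquad \Phi_V=\begin{bmatrix}I_r\\V\end{bmatrix}.\tag{1}$$
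We regard $\Sigma$ as a map from $(w,\xi)$ to $(y,u)$. Any matrix with $r+m$ columns is split accordingly as $[h^w,h^\xi]$, and $\xi_i$ denotes the row $[0,e_i^{\mathsf T}]$.

By the Youla parametrization [16, 17], each stabilizing $K$ maps $w$ to $(y,u)$ through $\Sigma\Phi_V$, for a unique $V\in\mathcal A^{m\times r}$. We call $V$ the *response* of $K$. It satisfies
$$f(K)=T_1+T_2V,\qquad T_1=P_{11}+P_{12}Y^0,\quad T_2=P_{12}M,$$
where $T_1$ and $T_2$ are stable. Moreover, $K$ is stabilizing exactly when $K=D^{-1}E$ with $D,E$ stable and $DM-EN$ unimodular. The matrix $n=[-E,D]\Sigma$ then satisfies $n^\xi=DM-EN$ and $n\Phi_V=0$, so
$$V=-(n^\xi)^{-1}n^w.\tag{2}$$

Fix a binary matrix $R\ge I_m$ with $RS\le S$. The largest choice is $R_S^\star$, whose $(i,k)$ entry is one exactly when $S_k\subseteq S_i$. By the transpose of [1, Theorem 1],
$$D\in\mathrm{Sparse}(R),\quad E\in\mathrm{Sparse}(S)\tag{3}$$
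implies $D^{-1}E\in\mathrm{Sparse}(S)$.

Let $\mathcal V_S$ be the set of responses of all sparse stabilizing controllers. Let $\mathcal V_{S,R}\subseteq\mathcal V_S$ consist of those obtained from stable factors that satisfy (3) and make $DM-EN$ unimodular.

**Remark 1.** The transposed restriction of [1] requires $\Gamma(I_m-KG)^{-1}\in\mathrm{Sparse}(R)$ and $\Gamma(I_m-KG)^{-1}K\in\mathrm{Sparse}(S)$. Taking $\Gamma=D-EG$ shows that $\mathcal V_{S,R}$ collects the responses of these restrictions over all $\Gamma=\Theta M^{-1}$ with $\Theta$ unimodular. For $R=I_m$, each actuator runs its own realization of its row of $K$. A sparse transfer matrix need not admit such an implementation; see [18]. All our results can be transposed, which exchanges the roles of $P_{21}$ and $P_{12}$.

Let $\mathsf H_i$ consist of the rows of $\Sigma$ belonging to the signals $y_j$, $j\in S_i$, and $u_k$, $k\in R_i$. Let $\mathcal H_i$ be the $\mathcal A$-module they generate.

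**Definition 1.** A *law* is an $m\times(r+m)$ matrix $n$ whose $i$th row lies in $\mathcal H_i$ for every $i$. It is *admissible* if $n^\xi$ is unimodular. Its response is then given by (2).

Thus $\mathcal V_{S,R}$ is the set of responses of admissible laws.

**Lemma 1.**

1. There is an admissible law whose controller is strictly proper.
2. If $S$ is laminar, then $\mathcal V_{S,R_S^\star}=\mathcal V_S$.

The proof is in Appendix A.1. From now on, we take $X^0,Y^0$ from the controller in part 1, and multiply $N,M$ on the right by its $(n^\xi)^{-1}$. This *nominal law* becomes $[0,I_m]$. Consequently $\xi_i\in\mathcal H_i$, and $Y^0$ is strictly proper.

## 3 Sparsity Invariance for Modules

The modules $\mathcal H_i$ tie the numerator $n^w$ to the denominator $n^\xi$, so binary patterns do not describe them. We therefore extend the characterization of SI.

### 3.1 Characterization

In this subsection, $\mathcal H_i\subseteq\mathcal A^{1\times(r+m)}$ are arbitrary submodules with $\xi_i\in\mathcal H_i$. Define the ideals $\mathfrak a_{ik}=\{h^\xi_k:h\in\mathcal H_i\}$ and the modules
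$$\mathcal W_i^{(0)}=\{h^w:h\in\mathcal H_i\},\qquad
\mathcal W_i^{(t+1)}=\sum_k\mathfrak a_{ik}\mathcal W_k^{(t)},\qquad
\mathcal W_i=\mathcal W_i^{(m-1)}.$$
We have $\mathfrak a_{ii}=\mathcal A$, and deleting a cycle from a product of these ideals can only enlarge the product. The recursion is therefore increasing, and stationary from step $m-1$. It follows that $(\mathcal W_i)$ is the smallest family of modules such that
$$h^w\in\mathcal W_i,\qquad h^\xi_k\,\mathcal W_k\subseteq\mathcal W_i\qquad\text{for all }i,k\text{ and }h\in\mathcal H_i.\tag{4}$$
Write $V_i$ for the $i$th row of $V$, and put
$$\mathcal Z=\{V:V_i\in\mathcal W_i\text{ for all }i\}.$$

**Theorem 1.** Let $\mathcal S_1,\dots,\mathcal S_m$ be submodules of $\mathcal A^{1\times r}$. The following are equivalent:

1. $\mathcal W_i\subseteq\mathcal S_i$ for all $i$.
2. For every admissible law $n$ and every $i$, row $i$ of $(n^\xi)^{-1}n^w$ lies in $\mathcal S_i$.

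The same holds with $\mathcal A$ replaced by $\mathbb F$ or by the ring of proper rational functions.

The proof is in Appendix A.2.

**Remark 2.** Suppose the constraints are $n^w\in\mathrm{Sparse}(T)$ and $n^\xi\in\mathrm{Sparse}(R)$, over $\mathbb F$. Then $\mathcal Z=\mathrm{Sparse}(R^{m-1}T)$, and Theorem 1 is the transpose of [1, Theorem 1]. Over the proper functions of a discrete-time variable $z$, the ideal generated by $z^{-\tau}$ encodes a delay of at least $\tau$. For entrywise delay constraints, with none on the diagonal of $n^\xi$, the theorem says that the guaranteed delays of the quotient are exactly the shortest-path lengths.

### 3.2 A convex lower bound

We return to the modules of Section 2.3 and consider the convex problem
$$\mathcal P_{\mathcal Z}:\qquad\inf_{V\in\mathcal Z}\ \|T_1+T_2V\|.$$

**Corollary 1.** We have $\mathcal V_{S,R}\subseteq\mathcal V_S\subseteq\mathcal Z$. In particular, the value of $\mathcal P_{\mathcal Z}$ is a lower bound on that of $\mathcal P_K$.

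This is also proved in Appendix A.2.

## 4 Global Optimality Beyond Quadratic Invariance

We state the test in Subsection 4.1, relate it to cuts in Subsection 4.2, and compare it with QI in Subsection 4.3.

### 4.1 The convexity test

Let the rows of $B_i\in\mathcal A^{r_i\times r}$ be a basis of $\mathcal W_i$. Writing $V_i=v_iB_i$ parametrizes $\mathcal Z$ freely by $v\in\mathcal A^d$, where $d=\sum_i r_i$. By (4),
$$\mathsf H_i\Phi_V=L_i(v)B_i$$
for a unique matrix $L_i(v)$ that is affine in $v$ with stable coefficients. It describes the signals available to actuator $i$ under the response $V$.

A *selection* $\sigma$ picks $r_i+1$ rows of each $\mathsf H_i$. Marking the selected rows by a superscript, define
$$\Delta_\sigma(v)=\det\begin{bmatrix}
L_1^\sigma(v)&&&(\mathsf H_1^\sigma)^\xi\\
&\ddots&&\vdots\\
&&L_m^\sigma(v)&(\mathsf H_m^\sigma)^\xi
\end{bmatrix}.$$
With the entries of $v$ regarded as indeterminates, this is a polynomial in $\mathcal A[v]$.

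**Definition 2.** The *obstruction* of $(S,R)$ is $g=\gcd_\sigma\Delta_\sigma\in\mathcal A[v]$. We put $g=0$ if there is no selection or all $\Delta_\sigma$ vanish.

Computing $g$ takes finitely many algebraic operations on $G$, $P_{21}$, $S$ and $R$.

**Theorem 2.** Under Assumption 1, the following are equivalent:

- (i) The closure of $\mathcal V_{S,R}$ is convex.
- (ii) $\mathcal V_{S,R}$ is dense in $\mathcal Z$.
- (iii) For all stable $T_1,T_2$ with $T_1$ strictly proper, $\|T_1+T_2V\|_{\mathcal H_2}$ has the same infimum over $\mathcal V_{S,R}$ as over $\mathcal Z$.
- (iv) The obstruction $g$ does not depend on $v$ and has no zero in $\mathbb C_+$.

If (iv) holds and $g$ has no finite zero on the imaginary axis, then (iii) also holds for the $\mathcal H_\infty$ norm.

The proof is in Appendix A.3. We say that the test is *passed* when (iv) holds.

**Corollary 2.**

1. Suppose that the test is passed for some $R$ and that $P_{11}$ is strictly proper. Then $\mathcal P_K$ and $\mathcal P_{\mathcal Z}$ have the same $\mathcal H_2$ value. Their $\mathcal H_\infty$ values also agree if $g$ has no finite zero on the imaginary axis.
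2. If $S$ is laminar, the closure of $\mathcal V_S$ is convex if and only if the test is passed for $R=R_S^\star$.
3. For any $S$, convexity of the closure of $\mathcal V_S$ implies $g\ne0$.

*Proof.* In part 1, $T_1$ is strictly proper, so Theorem 2 and Corollary 1 apply. Part 2 follows from Theorem 2 and Lemma 1. Part 3 is proved at the end of Appendix A.3. ∎

**Remark 3.** If $P_{12}$ has full column rank, (i) may be replaced by convexity of the closure of the set of closed-loop maps $T_1+T_2\mathcal V_{S,R}$. Indeed, (ii) implies this convexity. Conversely, the proof of (i)⇒(iv) only uses that convex combinations of responses are locally uniform limits of responses. If $T_2V^{(k)}\to T_2V$ locally uniformly, then $\mu V^{(k)}\to\mu V$ for a nonzero maximal minor $\mu$ of $T_2$. The maximum principle then gives $V^{(k)}\to V$.

### 4.2 Evaluating the test through cuts

Draw an edge $k\to i$ if $R_{ik}=1$, or if $G_{jk}\ne0$ for some $j\in S_i$. Let $A_i$ be the set of actuators with a path to $i$, including $i$ itself.

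For a nonempty set $I$ of actuators, put $\mathsf H_I=\mathrm{col}_{i\in I}\mathsf H_i$ and define the *capacity* $c(I)=\operatorname{rank}\mathsf H_I-|I|$. By (1),
$$c(I)=|R(I)\setminus I|+\operatorname{rank}\begin{bmatrix}(P_{21})_{S(I),:}&G_{S(I),R(I)^c}\end{bmatrix}.\tag{5}$$
Thus $c(I)$ counts the independent signals that reach the group $I$ from outside. We show in Appendix A.4 that
$$r_i=c(A_i)=\operatorname{rank}(P_{21})_{S(A_i),:}.\tag{6}$$

If the graph is strongly connected, all $r_i$ equal one number $\rho$. In that case we call a nonempty set $I$ *tight* if $c(I)=\rho$. A tight set is *split* if its maximal proper tight subsets form a partition of it.

**Theorem 3.**

1. We have $g\ne0$ if and only if $c(I)\ge r_i$ whenever $i\in I$. We call this the *cut condition*.
2. If $c(I)>r_i$ whenever $i\in I\subsetneq A_i$, then $g$ is nonzero and independent of $v$.
3. Suppose that the graph is strongly connected, $\rho\ge1$, and the cut condition holds. Then $g$ is independent of $v$ if and only if no tight set is split.
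4. Let $s\in\overline{\mathbb C}_+$. If $\operatorname{rank}\mathsf H_I(s)\ge|I|+r_i$ whenever $i\in I$, then $g(s,\cdot)$ is not identically zero.

The proof is in Appendix A.4.

The cut condition says that the relevant disturbances can be relayed to every actuator through the plant. The rest of the test expresses internal stability. A factor of $g$ that depends on $v$ forces an unstable mode for an open set of desired responses.

### 4.3 Connections with QI

**Corollary 3.**

1. If $S$ is QI and $R=R_S^\star$, then $\mathcal V_{S,R}=\mathcal V_S=\mathcal Z$. Hence the test is passed, and $\mathcal P_{\mathcal Z}$ is equivalent to $\mathcal P_K$ for every norm.
2. If $P_{21}$ has full row rank and $g\ne0$, then $S$ is QI.

*Proof.* Under QI, $k\in A_i$ implies $S_k\subseteq S_i$, and so $\mathcal H_k\subseteq\mathcal H_i$. The $\xi$-parts of these modules are supported on $A_i$ (Appendix A.4), and $\mathcal H_i$ contains every $\xi_k$ with $k\in A_i$. Hence $\mathcal H_i\supseteq\mathcal W_i\times\{0\}$. For each $V\in\mathcal Z$, the matrix $[-V,I_m]$ is therefore an admissible law with response $V$.

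For part 2, take $I=\{k:S_k\subseteq S_i\}$. Then (5) gives $c(I)=|S_i|$ and (6) gives $r_i=|S(A_i)|$. The cut condition forces $S(A_i)=S_i$ for all $i$, which implies QI. ∎

Part 1 recovers the global optimality guarantee of [1]. Part 2 agrees with the necessity theorem of [4].

## 5 Examples

Throughout this section, $\gamma=1/(s+1)$ and $R=I_m$.

**Example 1 (a platoon).** A leader has position deviation $y_0=\gamma w$, and $m\ge3$ followers obey $y_i=u_i/s^2$. Follower $i$ measures its own position and those of its two predecessors:
$$S_i=\{i-2,i-1,i\}\cap\{0,\dots,m\}.$$
This pattern is not QI. Every restriction of [1] with identity multiplier imposes $K(I_p-GK)^{-1}\in\mathrm{Sparse}(S)$. Under such a restriction, followers $3,\dots,m$ cannot react to $w$ at all.

Choose a nominal controller with which each follower stabilizes itself. Then $y_i=\nu\xi_i$ and $u_i=\mu\xi_i$, where $\mu,\nu$ are coprime and the only zero of $\nu$ in $\overline{\mathbb C}_+$ is $\infty$. We have $A_i=\{1,\dots,i\}$ and $r_i=1$. At every finite $s\in\overline{\mathbb C}_+$,
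$$\operatorname{rank}\mathsf H_I(s)-|I|=|S(I)\setminus I|\ge1.$$

Suppose $i\in I\subsetneq A_i$, and let $j>j'$ be the two largest elements of $\{0,\dots,i\}\setminus I$. Follower $j+1\in I$ measures $y_j$. It also measures $y_{j'}$ if $j'=j-1$, and otherwise follower $j'+1\in I$ does. Hence $c(I)\ge2$. By parts 2 and 4 of Theorem 3, $g$ is independent of $v$ and has no finite zero in $\overline{\mathbb C}_+$. Corollary 2 therefore applies to both norms whenever $P_{11}$ is strictly proper.

Each $\mathcal W_i$ is generated by a function whose only zero in $\overline{\mathbb C}_+$ is $\infty$. So any centralized response $V$ satisfies $\chi V\in\mathcal Z$ for $\chi=(1+\epsilon s)^{-\ell}$ and a large fixed $\ell$. The corresponding closed-loop map is $\chi(T_1+T_2V)+(1-\chi)T_1$. Here $|\chi|\le1$ on the imaginary axis, and the last term tends to zero in both norms as $\epsilon\to0$. Thus, for every platoon length, two-predecessor control has the same optimal $\mathcal H_2$ and $\mathcal H_\infty$ values as centralized control.

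With only one predecessor, $\mathcal H_i$ is generated by $\xi_i$ and the row of $y_{i-1}$. The basis $B_i=\gamma\nu^{i-1}$ gives $g=v_1\cdots v_{m-1}$. The cut condition still holds, but the closure of $\mathcal V_{S,I_m}$ is not convex.

**Example 2 (a split set).** Let $w$ be scalar. Four actuators have two private sensors each, which read
$$(w+\gamma u_3,\ \gamma u_2),\quad(w+\gamma u_3,\ \gamma u_1),\quad(w+\gamma u_1,\ \gamma u_4),\quad(w+\gamma u_1,\ \gamma u_3).$$
The graph is strongly connected and $\rho=1$. A set containing exactly one member of $\{1,2\}$ or of $\{3,4\}$ has capacity at least two. The other nonempty sets are $\{1,2\}$, $\{3,4\}$ and their union, and all three are tight. The union is therefore split. Since $S$ is block diagonal, the closure of $\mathcal V_S$ is not convex, although every actuator has more independent sensors than there are disturbances.

**Example 3 (an unstable zero).** Let $\theta=(s-1)/(s+1)$. Actuator 1 measures $(w_1,w_2)$, and actuator 2 measures $(\theta w_1,\theta w_2,\gamma u_1)$. With the zero nominal controller, $\mathcal Z=\mathcal A^{2\times2}$. Up to sign, the nonzero determinants are $\theta^2$, $\theta\gamma V_{11}$ and $\theta\gamma V_{12}$. Thus $g=\theta$, and the test fails only because of the zero at $s=1$. Indeed, every sparse response satisfies $\det V(1)=0$.

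## 6 Conclusions

We have extended SI to row-wise module constraints and determined exactly when controllers with sparsity-invariant coprime factors have a set of responses with convex closure. When they do and $P_{11}$ is strictly proper, a convex program gives the globally optimal sparse $\mathcal H_2$ cost. As in [1], this program is infinite-dimensional, and its value is an infimum that need not be attained.

Three questions remain. The first is an exact test for all sparse controllers when the pattern is not laminar. The second is necessity at the level of closed-loop maps when both $P_{12}$ and $P_{21}$ are rank deficient. The third is the complexity of the test, since the number of selections can be exponential.

## A Appendix

We use standard facts on dimensions of algebraic and semialgebraic sets. "Generic" means outside a proper algebraic subset. A real box with nonempty interior is Zariski dense over every field containing $\mathbb R$.

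### A.1 Proof of Lemma 1

**Lemma A1.** A multilinear form on finitely generated free $\mathcal A$-modules takes the value $1$ if its values have no common zero in $\overline{\mathbb C}_+$.

*Proof.* Its coefficients have greatest common divisor $1$. Arrange them in a matrix with one row for each coordinate of the first argument. The first Smith invariant of this matrix is $1$, so some combination of its rows has coprime entries. Fix the first argument to be this combination, and repeat with the remaining arguments. ∎

*Part 1.* Let $K=D^{-1}E$ be sparse and stabilizing, with $DM-EN$ unimodular but no structure imposed on $D,E$. Put $n=[-E,D]\Sigma$. For a set $J$ of $m$ signals, the corresponding minor of $[-E,D]$ is
$$\omega_J=\det D\,\det[-K,I_m]_{:,J}\in\mathcal A.$$
If $\omega_J\ne0$, the last determinant has a nonzero term in its expansion. The rows $J$ of $\Sigma$ can then be ordered to form a law $n^{(J)}$. Absorb the sign of this ordering into $\omega_J$. By the Cauchy–Binet formula, for every choice $C$ of $m$ columns,
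$$\det n_{:,C}=\sum_{J:\,\omega_J\ne0}\omega_J\det n^{(J)}_{:,C}.\tag{7}$$

Take $C$ to be the $\xi$-columns. The left side is a unit, so the determinants of the $\xi$-parts of laws have no common zero. Lemma A1 gives an admissible law.

Now let $D,E$ be factors of this law, and replace $E$ by $E/(1+\epsilon s)$. Since $N$ is strictly proper, the change in $DM-EN$ tends to zero in $\mathcal H_\infty$. For small $\epsilon>0$, the law stays admissible and its controller is strictly proper.

*Part 2.* Let $K$ be sparse and stabilizing. For each distinct sensor set $\tau$, put $J_\tau=\{k:S_k\subseteq\tau\}$. Let $\mathcal L_\tau$ be the module of stable rows in the $\mathbb F$-span of the rows $J_\tau$ of $[-K,I_m]$. It has rank $|J_\tau|$ and is supported on the sensors $\tau$ and the actuators $J_\tau$.

By laminarity, the modules belonging to the maximal sensor sets strictly inside $\tau$ have disjoint supports. Their sum therefore contains every stable row in its $\mathbb F$-span, and so it is a direct summand of $\mathcal L_\tau$. Working upward, extend their bases to a basis of $\mathcal L_\tau$. Assign the new rows to the actuators with $S_i=\tau$.

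The modules of the maximal sensor sets also have disjoint supports. We thus obtain a basis $[-E,D]$ of all stable rows in the row space of $[-K,I_m]$. This is a left coprime factorization of $K$ that satisfies (3) with $R=R_S^\star$. Since $K$ is stabilizing, $DM-EN$ is unimodular. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

For any matrix $n=[n^w,n^\xi]$ with $m$ rows, put $\beta(n)=\operatorname{adj}(n^\xi)\,n^w$.

*1 ⇒ 2.* For a law $n$, (4) gives $n^w\in\mathcal Z$ and $n^\xi\mathcal Z\subseteq\mathcal Z$. As in [1], we use the Cayley–Hamilton theorem, by which the adjugate is a polynomial in $n^\xi$. Hence
$$\beta(n)\in\mathcal Z\quad\text{for every law }n.\tag{8}$$
If $n$ is admissible, divide by the unit $\det n^\xi$.

*2 ⇒ 1.* Choose generators $h_{il}$ of $\mathcal H_i$ that include $\xi_i$, and put $n_i(t)=\xi_i+\sum_l t_{il}h_{il}$. Write $\delta=\det n^\xi$ and $C=\operatorname{adj}n^\xi$. These and $\beta$ are polynomials in $t$. Let $\mathcal U_i$ be the module generated by the coefficients of the row $\beta_i$.

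For small real $t$ the law is admissible, so $\beta_i(t)\in\mathcal S_i$. Interpolation on a real box gives $\mathcal U_i\subseteq\mathcal S_i$. It remains to show that $(\mathcal U_i)$ satisfies (4), since minimality then gives $\mathcal W_i\subseteq\mathcal U_i$.

Let $k\ne i$, and let $\partial$ denote differentiation with respect to the coefficient of $\xi_k$ in row $k$. Differentiating $\beta/\delta=(n^\xi)^{-1}n^w$ gives
$$\delta\,\partial\beta_i-\beta_i\,\partial\delta=-C_{ik}\beta_k.$$
Thus $C_{ik}\beta_k$ has coefficients in $\mathcal U_i$. Let $c$ be the greatest common divisor of the coefficients of $C_{ik}$. In a suitable basis, $\mathcal U_i$ is a direct sum of principal ideals. Gauss's lemma, applied in each coordinate, gives $c\,\mathcal U_k\subseteq\mathcal U_i$.

Now let $h\in\mathcal H_i$. Substitute elements of $\mathcal A$ for $t$ so that $n_i=h$ and $n_l=\xi_l$ for $l\ne i$. Then $\beta_i=h^w$ and $C_{ik}=-h^\xi_k$. Hence $h^w\in\mathcal U_i$ and $c$ divides $h^\xi_k$, which proves (4).

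The other two rings are also principal ideal domains in which $\delta(t)$ is a unit for small real $t$. The proof applies to them unchanged. ∎

*Proof of Corollary 1.* Let $n$ come from any sparse stabilizing controller, as in (7). By Cramer's rule, the entries of $\beta(n)$ are signed maximal minors of $n$. So (7) and (8) give $\beta(n)=\sum_J\omega_J\beta(n^{(J)})\in\mathcal Z$. Dividing by the unit $\det n^\xi$ shows that the response lies in $\mathcal Z$. ∎

### A.3 Proof of Theorem 2

We work with points $v$ in two settings: over $\mathbb C$, after evaluating all coefficients at some $s\in\overline{\mathbb C}_+$, and over the algebraic closure $\overline{\mathbb F}$. In either setting, call $v$ *attained* if there are rows $a_i$ with
$$a_iL_i(v)=0\ \text{ for all }i,\qquad \kappa(a):=\det\mathrm{col}(a_i\mathsf H_i^\xi)\ne0.$$
Call $v$ *regular* if it is attained and each $L_i(v)$ has rank $r_i$.

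A stable vector $v$ describes an element of $\mathcal V_{S,R}$ exactly when the equations $a_iL_i(v)=0$ have a stable solution with $\kappa(a)$ a unit. In that case $v(s)$ is attained at every $s\in\overline{\mathbb C}_+$.

**Lemma A2.**

1. A point is regular if and only if some $\Delta_\sigma$ is nonzero there.
2. If $g\ne0$, the attained nonregular points over $\overline{\mathbb F}$ have codimension at least two.

*Proof.* Let $a_i^\sigma$ be the vector of signed maximal minors of $L_i^\sigma$, padded with zeros. Laplace expansion gives
$$a_i^\sigma L_i=0,\qquad\Delta_\sigma=\pm\kappa(a^\sigma).\tag{9}$$
The vectors $a_i^\sigma$ span the left kernel of $L_i$ if it has rank $r_i$, and they all vanish otherwise. Part 1 follows from multilinearity of $\kappa$.

For part 2, let $e$ be the total number of entries of $a$. Formula (2), with $n_i=a_i\mathsf H_i$, defines a map $a\mapsto v$ on $\{\kappa\ne0\}$. Its fibre over an attained point has dimension $e-\sum_i\operatorname{rank}L_i(v)$. At a nonregular point this is at least $e-d+1$. Since regular points exist, the preimage of the nonregular points has dimension at most $e-1$. Its image therefore has dimension at most $d-2$. ∎

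The implication (ii)⇒(i) is immediate. For (iii)⇒(ii), given $V^*\in\mathcal Z$, take $T_1=-V^*/(s+1)$ and $T_2=I_m/(s+1)$.

#### (iv) ⇒ (iii)

*Step 1: a base point.* Since $g\ne0$, a generic $a$ over $\overline{\mathbb F}$ gives a regular point. Add $\alpha/(s+1)$ to the coefficients of the nominal law, with $\alpha$ real, small and generic. This gives an admissible law with coefficients $a^\circ$ and a strictly proper response $V^\circ$. If $v^\circ$ denotes its coordinates, each $L_i(v^\circ)$ has a nonzero minor $\mu_i$ of order $r_i$.

Let $\mathcal E$ consist of $\infty$ and the zeros of $g$ on the imaginary axis. Choose $\phi\in\mathcal A$ whose zero set in $\overline{\mathbb C}_+$ is $\mathcal E$, and which vanishes at each of these points to higher order than every $\mu_i$.

*Step 2: avoiding nonregular points.* Fix $v\in v^\circ+\phi\mathcal A^d$, and consider
$$v'=v+\phi\Big(\alpha+\frac{\alpha'}{s+1}\Big),\qquad\alpha,\alpha'\in\mathbb R^d.\tag{10}$$
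We claim that, for almost all $(\alpha,\alpha')$, the point $v'(s)$ is regular at every $s\in\overline{\mathbb C}_+\setminus\mathcal E$.

At each such $s$ we have $g(s)\ne0$, so the polynomials $\Delta_\sigma(s,\cdot)$ are not all zero. Their common zero set thus has complex codimension at least one.

For all but finitely many $s$, it has codimension at least two. Indeed, the $\Delta_\sigma$ are coprime in $\mathbb F[v]$. For each variable, their ideal therefore contains a nonzero polynomial free of that variable. These identities survive evaluation at all but finitely many $s$, and they exclude a common factor.

For nonreal $s$, the map $(\alpha,\alpha')\mapsto v'(s)$ is a real-affine bijection onto $\mathbb C^d$. For real $s$, it is onto $\mathbb R^d$. The parameters that fail at a given $s$ therefore have real codimension at least:

- four, for nonexceptional nonreal $s$, which form a two-dimensional set;
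- two, for nonexceptional real $s$, which form a one-dimensional set;
- one, for each of the finitely many exceptional $s$.

All these sets are semialgebraic, so their union over $s$ has positive codimension. This proves the claim.

*Step 3: constructing a controller.* Fix such a $v'$, and let $\mathcal K_i$ be the module of stable rows that annihilate $L_i(v')$. By (9), the values of $\kappa$ on $\prod_i\mathcal K_i$ have no common zero in $\overline{\mathbb C}_+\setminus\mathcal E$.

Let $s\in\mathcal E$. Since $v'\equiv v^\circ$ modulo $\phi$, the row $a_i^\circ L_i(v')$ is divisible by $\phi$. The minor of $L_i(v')$ corresponding to $\mu_i$ is congruent to $\mu_i$, so it has lower order at $s$ than $\phi$. Cramer's rule gives a rational row $b_i$ with
$$b_i(s)=0,\qquad b_iL_i(v')=a_i^\circ L_i(v').$$
Clear the denominators of $a_i^\circ-b_i$ by a stable scalar that is nonzero at $s$. The resulting rows lie in $\mathcal K_i$. Their value of $\kappa$ is nonzero at $s$, because $\kappa(a^\circ)$ is a unit.

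Lemma A1 now gives $a\in\prod_i\mathcal K_i$ with $\kappa(a)=1$. Hence $v'$ describes an element of $\mathcal V_{S,R}$. Since $\phi$ is strictly proper, (10) shows that every element of $V^\circ+\phi\mathcal Z$ can be approximated by responses, with an error that is small in both $\mathcal H_2$ and $\mathcal H_\infty$.

*Step 4: removing $\phi$.* To the points $\infty$, $0$ and $\pm j\omega$ of $\mathcal E$, associate respectively the factors
$$\frac1{1+\epsilon s},\qquad\frac{s}{s+\epsilon},\qquad\frac{s^2+\omega^2}{s^2+\epsilon s+\omega^2}.$$
Let $\chi_\epsilon$ be a fixed, sufficiently high power of their product. Then $\chi_\epsilon\in\phi\mathcal A$. On the imaginary axis, $|\chi_\epsilon|\le1$ and $\chi_\epsilon\to1$ almost everywhere as $\epsilon\downarrow0$.

For $V\in\mathcal Z$, Step 3 applies to $V^\circ+\chi_\epsilon(V-V^\circ)$, whose closed-loop map is
$$\chi_\epsilon(T_1+T_2V)+(1-\chi_\epsilon)(T_1+T_2V^\circ).$$
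The first term has norm at most $\|T_1+T_2V\|$. Since $T_1+T_2V^\circ$ is strictly proper, the second tends to zero in $\mathcal H_2$ by dominated convergence. If $\mathcal E=\{\infty\}$, it also tends to zero in $\mathcal H_\infty$. This proves (iii) and the last assertion of the theorem.

#### (i) ⇒ (iv)

*Step 1: regular points exist at every $s_0\in\mathbb C_+$.* Choose $\ell$ larger than the order at $s_0$ of a nonzero maximal minor of each $B_i$. We work with jets, that is, over $\mathcal O=\mathbb C[s]/(s-s_0)^\ell$.

Let $\mathcal N$ be the set of coefficient vectors $a$ over $\mathcal O$ for which $n=\mathrm{col}(a_i\mathsf H_i)$ has invertible $n^\xi$. It is Zariski open in a complex vector space, and (2) defines a rational map $\psi$ on it. Jets of admissible laws are Zariski dense in $\mathcal N$: perturb the nominal coefficients by small real polynomials in $1/(s+1)$ of degree less than $\ell$.

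Let $\mathcal L$ be the complex affine hull of $\psi(\mathcal N)$. It contains zero, and by density it is also the affine hull of the jets of $\mathcal V_{S,R}$. By (i), the Zariski closure of $\psi(\mathcal N)$ contains all convex combinations of those jets. It therefore equals $\mathcal L$. Consequently the differential of $\psi$ is onto $\mathcal L$ at a generic point, and in particular at the jet of some admissible law $n^\circ$.

Let $U_i(n)$ be the $\mathcal O$-module generated by the rows of $\mathsf H_i\Phi_V$, where $V$ is the response of $n$. Differentiating $n\Phi_V=0$ shows that the image of the differential at $n$ is
$$(n^\xi)^{-1}\{V':V'_i\in U_i(n)\text{ for all }i\}.\tag{11}$$
This is contained in $\mathcal L$, with equality at $n^\circ$. Write $U_i=U_i(n^\circ)$.

For $x\in U_i(n)$, it follows that row $i$ of $(n^\circ)^\xi(n^\xi)^{-1}e_ix$ lies in $U_i$. For $n$ near $n^\circ$, the diagonal entries of $(n^\circ)^\xi(n^\xi)^{-1}$ are units. Hence $U_i(n)\subseteq U_i$ for such $n$. Their responses affinely span $\mathcal L$, so
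$$h\Phi_V\in U_i\qquad\text{for all }h\in\mathcal H_i,\ V\in\mathcal L.\tag{12}$$

Taking $h=\xi_i$ gives $\mathcal L\subseteq\{V:V_i\in U_i\text{ for all }i\}$. The two spaces have equal dimension by (11), so they coincide. Then (12) says that the preimages of the $U_i$ in $\mathcal A^{1\times r}$ satisfy (4). By minimality, these preimages contain the $\mathcal W_i$.

Let $v^\circ$ be the coordinates of the response $V^\circ$ of $n^\circ$. We have shown that $B_i=C_iL_i(v^\circ)B_i$ over $\mathcal O$ for some matrix $C_i$. By the choice of $\ell$, the matrix $C_iL_i(v^\circ)$ equals $I_{r_i}$ at $s_0$. So $v^\circ(s_0)$ is regular, and $g(s_0,\cdot)\not\equiv0$.

It remains to show that $g$ does not depend on $v$.

*Step 2: the convex hull contains a large affine set.* Keep one such law $n^\circ$, and put $\zeta_i=((n^\circ)^\xi)^{-1}e_i$. For $h\in\mathcal H_i$, replace row $i$ of $n^\circ$ by
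$$n_i^\circ-h+(h^\xi\zeta_i)\,n_i^\circ.$$
This leaves the determinant of the $\xi$-part unchanged. Substitution shows that the new response is $V^\circ+\zeta_i\,h\Phi_{V^\circ}$.

Thus $\mathcal V_{S,R}$ contains $m$ affine spaces through $V^\circ$, and its convex hull contains $V^\circ$ plus the sum of their directions. Since $L_i(v^\circ)$ has rank $r_i$, some nonzero $\phi\in\mathcal A$ satisfies $\phi\mathcal W_i\subseteq\mathcal H_i\Phi_{V^\circ}$ for all $i$. Using $(n^\circ)^\xi\mathcal Z\subseteq\mathcal Z$, we conclude that the convex hull contains $V^\circ+\phi\mathcal Z$.

*Step 3: a factor depending on $v$ prevents approximation.* Suppose $g$ has an irreducible factor $\delta\in\mathbb F[v]$ of positive degree. No zero of $\delta$ is regular. By Lemma A2, the attained zeros of $\delta$ have codimension at least two, and this set is defined over $\mathbb F$. So some $q\in\mathbb F[v]$ that is not divisible by $\delta$ vanishes on it.

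By the Nullstellensatz, a power of $q\kappa$ lies in the ideal of $\mathbb F[a,v]$ generated by $\delta$ and the entries of the $a_iL_i(v)$. Hence, for all but finitely many $s$,
$$x\text{ attained at }s\ \text{ and }\ \delta(s,x)=0\quad\Longrightarrow\quad q(s,x)=0.\tag{13}$$

Choose a variable that occurs in $\delta$. The ideal $(\delta,q)$ contains a nonzero polynomial free of that variable. Choose a generic nonreal $s_1\in\mathbb C_+$ and generic values of the other variables, and solve $\delta=0$ for the chosen one. This gives $x_1\in\mathbb C^d$ with
$$\delta(s_1,x_1)=0,\qquad q(s_1,x_1)\ne0.$$
We may assume that, near $s_1$, (13) holds, the coefficients of $\delta$ and $q$ have no pole, $\phi$ has no zero, and all $B_i$ have full rank.

By real-rational interpolation, there is $v\in v^\circ+\phi\mathcal A^d$ such that $v(s_1)=x_1$ and $\delta(s,v(s))$ is nonzero at a second nonreal point. By Step 2 and (i), there are elements of $\mathcal V_{S,R}$ whose coordinates $v^{(k)}$ converge to $v$ uniformly near $s_1$. Hurwitz's theorem gives points $s^{(k)}\to s_1$ at which $\delta(s,v^{(k)}(s))$ vanishes. By (13), $q$ vanishes there too. In the limit $q(s_1,x_1)=0$, a contradiction.

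Thus $g$ is independent of $v$, and by Step 1 it has no zero in $\mathbb C_+$. ∎

*Proof of Corollary 2, part 3.* Let $K=D^{-1}E$ be any sparse stabilizing controller, with $DM-EN$ unimodular and response $V$. Replace $D(s),E(s)$ by $D(s+\epsilon),E(s+\epsilon)$. For small $\epsilon>0$, both $D(s_0+\epsilon)$ and the new $n^\xi(s_0)$ are invertible. Hence $[-K(s+\epsilon),I_m]\Sigma$ defines a point of $\mathcal N$. Its image under $\psi$ tends to the jet of $V$ as $\epsilon\to0$.

So the jets of $\mathcal V_S$ lie in the closure of $\psi(\mathcal N)$. If the closure of $\mathcal V_S$ is convex, the argument of Step 1 applies unchanged and gives $g\ne0$. ∎

### A.4 Proof of Theorem 3

Except in part 4, we work over $\overline{\mathbb F}$. Let $H_I$, $W_i$ and $Z$ be the spans of the rows of $\mathsf H_I$, of $\mathcal W_i$, and of $\mathcal Z$. Put $h_I=\dim H_I$. Laws now have rows $n_i\in H_i$.

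We first verify (6). Both $H_J^\xi$ and $H_J^\xi M^{-1}$ contain $e_k^{\mathsf T}$ for all $k\in J$. Each is therefore supported on $J$ exactly when their common dimension is $|J|$. So the graph of Section 4.2 and the graph defined by $\mathfrak a_{ik}\ne0$ have the same predecessor-closed sets, and hence the same sets $A_i$. It follows that
$$H_{A_i}=W_i\oplus\langle\xi_k:k\in A_i\rangle.$$
Together with (5), this gives (6).

We use Rado's theorem [19] in its deficiency form. For subspaces $U_1,\dots,U_t$, the largest dimension spanned by vectors $x_k\in U_k$ is
$$\min_{J\subseteq\{1,\dots,t\}}\Big(\dim\sum_{k\in J}U_k+t-|J|\Big).$$
Over an infinite field, a generic choice attains this value.

**Lemma A3.** Let $i\in I$, and choose $n_k\in H_k$ for $k\in I\setminus\{i\}$.

1. Generically, $\dim(H_i+\langle n_k\rangle)=|I|+\min_{i\in J\subseteq I}c(J)$.
2. Suppose $c(J)>c(I)$ whenever $i\in J\subsetneq I$. Then generically $H_i+\langle n_k\rangle=H_I$, even after any one $n_k$ is deleted. The choices with $H_i+\langle n_k\rangle\ne H_I$ have codimension at least two.

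*Proof.* Part 1 is Rado's theorem in $H_I/H_i$. Applying it to $I$ and to each $I\setminus\{k\}$ gives the first claim of part 2. Now write the vectors in a basis of $H_I/H_i$. For each $k$, some nonzero minor of order $\dim(H_I/H_i)$ does not involve $n_k$. These minors therefore have no common factor, which gives the second claim. ∎

**Parts 1 and 4.** If $n^\xi$ is invertible, the rows of $n$ span the left kernel $\Lambda$ of $\Phi_V$. Thus
$$\operatorname{rank}L_i(v)=\operatorname{rank}\mathsf H_i\Phi_V=\dim(H_i+\Lambda)-m.$$
By Lemma A3, the generic and maximal value of this rank is $\min_{I\ni i}c(I)$. Regular points therefore exist exactly under the cut condition. Lemma A2 gives part 1.

For part 4, apply the same computation over $\mathbb C$ at $s$. A small generic real perturbation of the nominal coefficients gives an admissible law with $\operatorname{rank}(\mathsf H_i\Phi_V)(s)\ge r_i$ for all $i$. Since $\mathsf H_i\Phi_V=L_iB_i$, the point $v(s)$ is regular.

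For the remaining parts we use a consequence of Lemma A2. When $g\ne0$, it is independent of $v$ exactly when the unattained points have codimension at least two in $Z$.

**Part 2.** Lemma A3 with $I=A_i$ shows that a generic law satisfies $H_i+\Lambda\supseteq W_i$. Hence regular points exist, and $g\ne0$.

For $0\le t\le m$, let $\mathcal N_t$ consist of the matrices $n$ with invertible $n^\xi$ such that $n_k\in H_k$ for $k\le t$ and $n_k\in H_{A_k}$ for $k>t$. Formula (2) defines maps $\pi_t:\mathcal N_t\to Z$. The map $\pi_0$ is onto, as the choice $n=[-V,I_m]$ shows.

Put $i=t+1$. Outside a subset $\mathcal B\subseteq\mathcal N_t$ of codimension at least two, Lemma A3 gives
$$H_i+\langle n_k:k\in A_i\setminus\{i\}\rangle=H_{A_i}.$$
Adding a combination of the other rows to $n_i$ then moves it into $H_i$, without changing the response. So a point in the image of $\pi_t$ is missed by $\pi_{t+1}$ only if its entire fibre lies in $\mathcal B$.

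Nonempty fibres have dimension at least $\dim\mathcal N_t-d$. The points lost at each step therefore have dimension at most $d-2$. After $m$ steps, the unattained points have codimension at least two.

**Part 3.** All $W_i$ equal one space $W$ of dimension $\rho$, and we work inside $W\oplus\langle\xi_1,\dots,\xi_m\rangle$. The map $V\mapsto\Lambda$ identifies $Z$ with the $m$-planes complementary to $W$. These form an open subset of a Grassmannian of dimension $\rho m$. A plane $\Lambda$ is attained exactly when it has a basis with $n_i\in H_i$.

Put $\Lambda_I=\Lambda\cap H_I$. An $h\times\rho$ matrix with $h\ge\rho$ loses rank in codimension $h-\rho+1$, and the cut condition gives $h_I\ge\rho+1$. After discarding a set of codimension at least two, we may therefore assume
$$\dim\Lambda_I=h_I-\rho\quad\text{for all nonempty }I.\tag{14}$$
For tight $I$, this dimension is $|I|$.

*Sufficiency.* Suppose no tight set is split. If $\Lambda$ is unattained, Rado's theorem gives a minimal set $I$ such that $C=\sum_{i\in I}\Lambda_i$ has dimension less than $|I|$. Then $|I|\ge2$ and $\dim C=|I|-1$. Let $\mathcal B_I$ be the set of planes satisfying (14) for which $I$ is such a minimal set. We show that it has codimension at least two.

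Consider the pairs $((n_i)_{i\in I},\Lambda)$ with
$$n_i\in H_i\cap\Lambda,\qquad\sum_{i\in I}n_i=0,\qquad\dim\langle n_i\rangle=|I|-1.$$
They form a Grassmann bundle over an open subset of a vector space. If nonempty, this variety is irreducible of dimension
$$\sum_{i\in I}h_i-h_I+\rho(m-|I|+1).$$

Let $\Lambda\in\mathcal B_I$. By minimality and Rado's theorem, generic vectors $n_i\in\Lambda_i$ are dependent while every proper subfamily is independent. They can be rescaled to sum to zero. So the fibre over $\Lambda$ is nonempty, and it has dimension $\sum_{i\in I}(h_i-\rho)-|I|+1$. Subtracting gives
$$\dim\mathcal B_I\le\rho m-1-(c(I)-\rho).\tag{15}$$
Equality requires the pairs over $\mathcal B_I$ to be dense. Only tight sets $I$ remain, and there are two cases.

First, suppose some $i\in I$ lies in no proper tight subset of $I$. By Lemma A3, generic vectors $n_k$, $k\in I\setminus\{i\}$, span $H_I/H_i$ even after any one is deleted. They therefore satisfy a relation modulo $H_i$ with all coefficients nonzero. Rescale them by these coefficients and put $n_i=-\sum_{k\ne i}n_k$. This shows that the open condition $H_i+\langle n_k\rangle=H_I$ holds for some tuple with zero sum, and hence for a generic one.

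No pair over $\mathcal B_I$ satisfies this condition. If one did, then $\langle n_k\rangle=C$ would give
$$\Lambda_I=\Lambda\cap(H_i+C)=\Lambda_i+C=C,$$
contrary to (14). So (15) is strict.

Second, suppose the proper tight subsets of $I$ cover it. Since $I$ is not split, two distinct maximal ones, $J$ and $J'$, intersect. We have $h_{J\cup J'}+h_{J\cap J'}\le h_J+h_{J'}$, and the cut condition forces equality. Hence the union and the intersection are tight, $J\cup J'=I$, and $H_J\cap H_{J'}=H_{J\cap J'}$. By (14),
$$\dim(\Lambda_J+\Lambda_{J'})=|J|+|J'|-|J\cap J'|=|I|.$$
For $\Lambda\in\mathcal B_I$, minimality of $I$ gives $\Lambda_J=\sum_{k\in J}\Lambda_k\subseteq C$, and likewise $\Lambda_{J'}\subseteq C$. This contradicts $\dim C=|I|-1$. So $\mathcal B_I$ is empty.

*Necessity.* Let the tight set $I$ be split into $J_1,\dots,J_k$, where $k\ge2$. Describe $\Lambda$ as the left kernel of a $(\rho+m)\times\rho$ matrix $\Phi$. The points of $Z$ correspond to the matrices with invertible upper block.

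For each $J$, contract the exterior product of a basis of $H_J$ with the $\rho$ columns of $\Phi$, and call the result $\omega_J(\Phi)$. Its coordinates are the signed maximal minors of the restriction of $\Phi$ to $H_J$. When it is nonzero, it is the exterior product of a basis of $\Lambda_J$. Since $\Lambda_{J_a}\subseteq\Lambda_I$ and the dimensions add up, there is a rational function $\eta$ with
$$\omega_{J_1}\wedge\dots\wedge\omega_{J_k}=\eta\,\omega_I.$$

The coordinates of $\omega_I$ have no common factor, so $\eta$ is a polynomial. It depends only on the restriction of $\Phi$ to $H_I$, and it is homogeneous of degree $k-1$ in each column. At an attained point satisfying (14), the spaces $\Lambda_{J_a}$ are spanned by disjoint parts of a basis, so $\eta\ne0$ there. Such points exist because $g\ne0$.

We claim that $\eta$ also has a zero in $Z$.

- Suppose $W\not\subseteq H_I$. Choose the first column of $\Phi$ to annihilate $H_I$ but not $W$, and complete it so that the upper block is invertible. Then $\eta=0$ by homogeneity.
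- Suppose $W\subseteq H_I$. Then $\omega_I$ vanishes nowhere on $Z$. Also $W\not\subseteq H_{J_1}$, since otherwise tightness would give $H_{J_1}=W\oplus\langle\xi_j:j\in J_1\rangle$, contrary to strong connectivity. The same choice of $\Phi$, with $J_1$ in place of $I$, gives $\omega_{J_1}=0$. Hence $\eta=0$.

Thus $\eta$ defines a hypersurface in $Z$. Its points satisfying (14) are unattained, so $g$ depends on $v$. ∎

## References

[1] L. Furieri, Y. Zheng, A. Papachristodoulou and M. Kamgarpour, "Sparsity invariance for convex design of distributed controllers," *IEEE Trans. Control Netw. Syst.*, 2020. arXiv:1906.06777.

[2] M. Rotkowitz and S. Lall, "A characterization of convex problems in decentralized control," *IEEE Trans. Autom. Control*, 51(2), 2006.

[3] Ş. Sabău and N. C. Martins, "Youla-like parametrizations subject to QI subspace constraints," *IEEE Trans. Autom. Control*, 59(6), 2014.

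[4] L. Lessard and S. Lall, "Convexity of decentralized controller synthesis," *IEEE Trans. Autom. Control*, 61(10), 2016.

[5] L. Lessard and S. Lall, "Internal quadratic invariance and decentralized control," *Proc. American Control Conference*, 2010.

[6] H. Shin and S. Lall, "Decentralized control via Gröbner bases and variable elimination," *IEEE Trans. Autom. Control*, 57(4), 2012.

[7] M. Rotkowitz and N. C. Martins, "On the nearest quadratically invariant information constraint," *IEEE Trans. Autom. Control*, 57(5), 2012.

[8] F. Ferrante, F. Dabbene and C. Ravazzi, "On the design of structured stabilizers for LTI systems," *IEEE Control Syst. Lett.*, 4(2), 2020.

[9] D. Lee, "When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification," arXiv:2612.42821.

[10] S. M. Asghari and A. Nayyar, "Dynamic teams and decentralized control problems with substitutable actions," *IEEE Trans. Autom. Control*, 62(10), 2017.

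[11] S. Y. Park and A. Sahai, "Network coding meets decentralized control: Network linearization and capacity-stabilizability equivalence," arXiv:1308.5045.

[12] Y.-C. Ho and K.-C. Chu, "Team decision theory and information structures in optimal control problems, Part I," *IEEE Trans. Autom. Control*, 17(1), 1972.

[13] S.-H. Wang and E. J. Davison, "On the stabilization of decentralized control systems," *IEEE Trans. Autom. Control*, 18(5), 1973.

[14] A. B. Özgüler, "Decentralized control: A stable proper fractional approach," *IEEE Trans. Autom. Control*, 35(10), 1990.

[15] L. Lovász, "Flats in matroids and geometric graphs," in *Combinatorial Surveys*, Academic Press, 1977.

[16] M. Vidyasagar, *Control System Synthesis: A Factorization Approach*, MIT Press, 1985.

[17] B. A. Francis, *A Course in $H_\infty$ Control Theory*, Springer, 1987.

[18] L. Lessard, M. Kristalny and A. Rantzer, "On structured realizability and stabilizability of linear systems," arXiv:1212.1839.

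[19] R. Rado, "A theorem on independence relations," *Quart. J. Math.*, 13, 1942.
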